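# An Inverse-Square Threshold for Uniqueness of Stationary Capacity-Achieving Inputs in Peak-Limited Poisson ISI Channels with Dark Current

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the capacity of the discrete-time Poisson channel with intersymbol interference (ISI), positive dark current and a peak constraint, allowing arbitrary dependence among the input symbols. Suppose that the nonnegative taps satisfy $h_\ell=o(\ell^{-2})$, as every finite-memory channel does. We prove that, at every peak level and every positive average-intensity limit, exactly one stationary input achieves capacity, and that this input is mixing. For finite memory, each of its symbols has finite conditional support given the other symbols, and the input is on–off below an explicit peak level. The decay condition cannot be relaxed to $h_\ell=O(\ell^{-2})$. Under the peak constraint alone, we construct one such channel whose capacity is achieved by a nonstationary input of period two, and another with two distinct stationary capacity-achieving inputs. The proofs use a change-point argument and a Peierls estimate for mutual information.

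## I. Introduction

### A. Background and Motivation

A photon counter behind a dispersive medium observes Poisson counts whose means are a linear filtering of the transmitted intensities. Without dispersion, the optimal input under a peak constraint is unique and has finitely many mass points [1], [2]. With finite ISI, Yuan and Peng [3] recently showed that every law maximizing the information rate among independent and identically distributed (i.i.d.) inputs has finite support. They make no claim about Shannon capacity, which permits dependent symbols.

Removing the i.i.d. restriction raises a question that precedes discreteness: is there a single optimal input process? The memoryless proof uses strict concavity of the output entropy. On stationary processes the information rate is affine, so that proof is lost. Several signaling modes might tie, or a periodic format with guard slots might be optimal. We show that the decay of the taps governs this question, with critical decay $\ell^{-2}$.

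### B. Related Works

Finite support under an amplitude constraint goes back to Smith [1], and for Poisson channels to Shamai [2]. Fan et al. [4] obtained the asymptotic number of mass points in the memoryless case. Aminian et al. [5] characterized the capacity of finite-memory Poisson channels through block capacities. The closest structural result with memory is [3]. Our proof of finite conditional support adapts its combination of an optimality condition, holomorphic extension and growth on the real axis.

For finite-alphabet channels with finite memory, Breiman [6] showed that an ergodic input achieves capacity. Markov inputs approach the capacity of finite-state channels [7]. The algorithm of Vontobel et al. [8] for optimizing them relies on a concavity conjecture, which fails in general [9], although concavity holds for certain constrained channels at high signal-to-noise ratio [10]. For noiseless irreducible finite-state constraints, uniqueness is Parry's theorem [11]. We know of no published uniqueness theorem covering Poisson ISI channels at all power levels.

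Two of our ideas come from statistical mechanics. The first is Landau's observation that a domain wall with $n$ possible positions carries entropy $\log n$; see Simon and Sokal [12]. The second is the multiscale contour method of Fröhlich and Spencer [13] for the inverse-square Ising chain, revisited in [14]. Our coarse graining follows the general pattern used for Kac potentials [15]. An optimal channel input has no explicit Hamiltonian, so the energy estimates of those works must be replaced by information inequalities.

### C. Our Contributions

We assume positive dark current, a finite peak level and nonnegative summable taps throughout.

- If $h_\ell=o(\ell^{-2})$, the stationary capacity-achieving input is unique and mixing, and no nonstationary periodic input achieves capacity. The ISI may be strong and may have spectral nulls.
- For finite memory, each symbol of this input takes boundedly many values once the other symbols are fixed.
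- Uniqueness and mixing each fail for some peak-constrained channel with $h_\ell=O(\ell^{-2})$.

Section II gives the model and Section III states the results. Sections IV–VI contain the proofs, and Section VII concludes.

## II. System Model and Mutual Information Rate Formulation

### A. Discrete-Time Poisson Channel with Memory

Fix $\lambda_0>0$, $0<A<\infty$, and taps $h_\ell\ge0$, $\ell\ge0$, with $\sum_\ell h_\ell=1$. For inputs $X_k\in[0,A]$, put

$$Z_k=\lambda_0+\sum_{\ell\ge0}h_\ell X_{k-\ell}\in[\lambda_0,B],\qquad B=\lambda_0+A .$$

Given $X$, the outputs $Y_k$ are independent Poisson variables with means $Z_k$. The channel has finite memory $L$ if $h_\ell=0$ for $\ell>L$. The interference that crosses into a block of length $n$ is measured by

$$\kappa_n=\sum_{\ell\ge0}\min(\ell,n)\,h_\ell .$$

We write $W_z$ for the product Poisson law with mean vector $z$, $\mathbb E_z$ for its expectation, $\mathbf e_k$ for a coordinate vector, and $\mathsf T$ for the shift. Logarithms are natural.

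### B. Mutual Information Rate Formulation

For any bounded random intensity vector $Z$ with finitely many coordinates, let $J(Z)=I(Z;Y)$, where $Y\sim W_Z$. This functional is concave in the law of $Z$ and subadditive over groups of coordinates. For a stationary input law $\mu$, define

$$\mathcal I(\mu)=\lim_n\frac{J(Z_1^n)}n=\inf_n\frac{J(Z_1^n)}n=\bar H(Y)-\mathbb E\,\phi(Z_0).\tag{1}$$

Here $\bar H$ denotes entropy rate and $\phi(z)$ is the entropy of a Poisson variable with mean $z$. The last expression shows that $\mathcal I$ is affine. Each $J(Z_1^n)$ is weakly continuous in $\mu$ by Lemma 1 below, so $\mathcal I$ is upper semicontinuous. Hence, for $P_{\rm avg}>0$, the capacity

$$C=\max\{\mathcal I(\mu):\ \mu\text{ stationary},\ \mathbb E_\mu X_0\le P_{\rm avg}\}$$

is attained. The concatenation in the proof of Lemma 2 shows that $C$ is the limit of the normalized block capacities. For finite memory, that limit is the coding capacity [5].

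A law $\nu$ has *period* $q$ if $\mathsf T^q\nu=\nu$. We say that it achieves capacity if $q^{-1}\sum_{j=0}^{q-1}\mathsf T^j\nu$ does.

## III. Main Theoretical Results

**Theorem 1.** *Let $\lambda_0>0$, $0<A<\infty$ and $P_{\rm avg}>0$. Suppose that*

$$\liminf_{n\to\infty}\kappa_n/\log n=0,\tag{2}$$

*which holds whenever $h_\ell=o(\ell^{-2})$. Then exactly one stationary law $\mu^\star$ achieves capacity. It has completely positive entropy and is therefore mixing. Every periodic law that achieves capacity equals $\mu^\star$.*

**Theorem 2.** *In the setting of Theorem 1, suppose that the memory is finite. There is $N<\infty$ such that, under $\mu^\star$, the conditional law of $X_0$ given $(X_k)_{k\ne0}$ almost surely has at most $N$ support points. If also $A^2<4\lambda_0\sum_\ell h_\ell^2$, then $X_0\in\{0,A\}$ almost surely.*

**Theorem 3.** *Let $\lambda_0=1$ and impose only the peak constraint.*

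*(a) There are $A<\infty$ and taps $h_\ell=O(\ell^{-2})$ for which a law of period two with $\mathbb EX_0\ne\mathbb EX_1$ achieves capacity. Its stationary version is not mixing.*

*(b) There are $A<\infty$ and taps $h_\ell=O(\ell^{-2})$ for which at least two stationary laws achieve capacity.*

**Remark.** The conditional support in Theorem 2 may depend on the other symbols, so we do not claim a finite marginal alphabet outside the on–off regime. Theorem 3 shows that the decay condition is sharp over the class of all tap profiles. It does not say that every slowly decaying profile has several optimal inputs.

## IV. Proof of Theorem 1: Uniqueness and Mixing

### A. Perturbation and Block Estimates

Let $Z$ be a random vector in $[\lambda_0,B]^V$, with $V$ finite and output law $Q$. Put

$$F(z)=D(W_z\|Q),\qquad \hat Z_k(y)=\mathbb E[Z_k\mid Y=y],\qquad \Lambda=\log(B/\lambda_0).$$

The first formula below is a pointwise form of the Poisson information–estimation relation [16].

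**Lemma 1.** *For positive $z$,*

$$\partial_kF(z)=\mathbb E_z\log\frac{z_k}{\hat Z_k(Y)},\qquad \hat Z_k(y+\mathbf e_j)=\frac{\mathbb E[Z_jZ_k\mid Y=y]}{\hat Z_j(y)}.\tag{3}$$

*If $Z'\in[\lambda_0,B]^V$ is coupled with $Z$ and has output law $Q'$, then*

$$J(Z')=\mathbb EF(Z')-D(Q'\|Q),\tag{4}$$

$$|J(Z')-J(Z)|\le\Lambda\,\mathbb E\|Z'-Z\|_1.\tag{5}$$

*Proof.* Let $M(y)=\mathbb E\prod_ke^{-Z_k}Z_k^{y_k}$. Then $\hat Z_k(y)=M(y+\mathbf e_k)/M(y)$ and

$$F(z)=\sum_k(z_k\log z_k-z_k)-\mathbb E_z\log M(Y).$$

Together with $\partial_k\mathbb E_zf(Y)=\mathbb E_z[f(Y+\mathbf e_k)-f(Y)]$, these give (3). Identity (4) follows by expanding the divergences. Since $|\partial_kF|\le\Lambda$ on the box, (4) gives one side of (5). Symmetry gives the other. ∎

We also use the elementary identity

$$\mathbb E_z\big[(W_{z+w}(Y)/W_z(Y))^2\big]=\exp\Big(\sum_kw_k^2/z_k\Big).\tag{6}$$

Capacity is concave and nondecreasing in the average-intensity limit, so it has a supergradient $\beta\ge0$ at $P_{\rm avg}$. Since $\mathbb EZ_0=\lambda_0+\mathbb EX_0$, every stationary capacity-achieving law attains

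$$C_\beta=\max_\mu\,[\mathcal I(\mu)-\beta\,\mathbb E_\mu Z_0],$$

where only the peak constraint is imposed. Call the stationary laws attaining $C_\beta$ *maximizers*, and write $J_\beta(Z)=J(Z)-\beta\sum_k\mathbb EZ_k$.

**Lemma 2.** *Every input process with values in $[0,A]$, stationary or not, satisfies*

$$J_\beta(Z_1^n)\le nC_\beta+(\Lambda+\beta)A\kappa_n .$$

*Proof.* Take independent copies of the process and concatenate their blocks $X_1^n$. At position $k$ of a block, the new intensity differs from that of the corresponding copy by at most $A\sum_{\ell\ge k}h_\ell$. The total difference per block is at most $A\kappa_n$.

A uniformly random shift makes the concatenation stationary. By (5) and concavity, its value of $\mathcal I-\beta\mathbb EZ_0$ is at least $[J_\beta(Z_1^n)-(\Lambda+\beta)A\kappa_n]/n$. This value cannot exceed $C_\beta$. ∎

### B. Independence from Zero-Entropy Processes

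**Lemma 3.** *Assume (2), and let the law of $X$ be a maximizer. Let $S$ be a finite-valued process, jointly stationary with $X$, with $\bar H(S)=0$. Then $S$ and $Z$ are independent.*

*Proof.* Generate $Y$ from $X$, conditionally independently of $S$. By stationarity and subadditivity,

$$mH(Y_1^t\mid S_{-r}^{t+r})\ge H(Y_1^{mt}\mid S_{-r}^{mt+r})\ge H(Y_1^{mt})-H(S_{-r}^{mt+r}).$$

Divide by $m$, let $m\to\infty$, and then let $r\to\infty$. This gives $H(Y_1^t\mid S)\ge t\bar H(Y)$, and hence

$$I(Z_1^t;Y_1^t\mid S)\ge t\,\mathcal I(\mu),\tag{7}$$

where $\mu$ is the law of $X$.

Suppose that $Y$ and $S$ are dependent. Then, for some $r$ and some bounded $f$, the variables $f_k(Y)=f(Y_k^{k+r})$ have nonconstant conditional means $g_k=\mathbb E[f_k(Y)\mid S]$. Take an independent copy $(X',Z',Y',S')$ with conditional means $g'_k$, and put

$$\xi_k(y)=(g_k-g'_k)\big(2f_k(y)-g_k-g'_k\big).$$

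Then $\mathbb E\xi_0(Y)=2\operatorname{Var}g_0=-\mathbb E\xi_0(Y')$.

Apply Birkhoff's theorem to the product system. The averages of $\xi_k(Y)$ and of $\xi_k(Y')$ converge, in either time direction, to random limits $d^+$ and $d^-$ with $\mathbb E(d^+-d^-)>0$. Hence, for some real $s$, the event $\{d^-<s<d^+\}$ has probability $\pi>0$.

Let $\tau$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Define $\tilde X,\tilde Z,\tilde Y$ by taking the unprimed coordinates for $k\le\tau$ and the primed coordinates for $k>\tau$. Put $n'=n+r$. From $(\tilde Y_1^{n'},S,S')$, compute a maximizer $\hat\tau\in\{1,\dots,n\}$ of

$$\Sigma_t=\sum_{k=1}^t\big(\xi_k(\tilde Y)-s\big).$$

Extend $\Sigma_t$ to all integers $t$ by the same increments. The law of $(\Sigma_{\tau+j}-\Sigma_\tau)_{j\in\mathbb Z}$ does not depend on $n$. On the event above, this sequence tends to $-\infty$ as $j\to\pm\infty$. Thus some $m$ independent of $n$ satisfies $\mathbb P(|\hat\tau-\tau|\le m)\ge\pi/2$. For large $n$, Fano's inequality for lists gives

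$$I(\tau;\tilde Y_1^{n'}\mid S,S')\ge\frac\pi2\log\frac n{2m+1}-\log2 .$$

Given $(\tau,S,S')$, the two spliced pieces are independent. The chain rule and (7) therefore give

$$\begin{aligned}J(\tilde Z_1^{n'})&\ge I(\tau;\tilde Y_1^{n'}\mid S,S')+I(\tilde Z_1^{n'};\tilde Y_1^{n'}\mid\tau,S,S')\\&\ge\tfrac\pi2\log n-O(1)+n'\mathcal I(\mu).\end{aligned}$$

On the other hand, the intensities produced by the input $\tilde X$ are within $A\kappa_{n'}$ of $\tilde Z_1^{n'}$ in $\ell^1$. By (5) and Lemma 2,

$$J_\beta(\tilde Z_1^{n'})\le n'C_\beta+2(\Lambda+\beta)A\kappa_{n'} .$$

Since $\mathbb E\tilde Z_k=\mathbb EZ_0$, we obtain $\frac\pi2\log n\le2(\Lambda+\beta)A\kappa_{n+r}+O(1)$, contradicting (2).

Thus $Y$ is independent of $S$. The conditional moments of the bounded process $Z$ given $S$ are the conditional factorial moments of $Y$. So $Z$ is also independent of $S$. ∎

### C. Completion of the Proof of Theorem 1

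The indicator of a shift-invariant event, repeated at every time, is a process of zero entropy rate. By Lemma 3, $Z$ is therefore ergodic under every maximizer. The maximizers form a convex set, and a proper mixture of distinct stationary laws is not ergodic. Hence **all maximizers induce the same law of $Z$**.

It remains to recover $X$ from $Z$, although $\hat h(\theta)=\sum_\ell h_\ell e^{-i\ell\theta}$ may have zeros. The maximizers form a compact face of the set of stationary laws. By the Krein–Milman theorem, it suffices to show that only one of them is ergodic.

Fix an ergodic maximizer. The zero set $\mathcal N$ of $\hat h$ is symmetric, and it has Lebesgue measure zero (Appendix B). Let $X^{\rm s}$ be the spectral component of $X-\mathbb EX_0$ on $\mathcal N$, and let $X^{\rm c}=X-X^{\rm s}$. Then $h*X^{\rm s}=0$.

Moreover, $X^{\rm c}-\mathbb EX_0$ is the $L^2$ limit, as $\epsilon\downarrow0$, of $Z-\mathbb EZ_0$ passed through the filter $\overline{\hat h}/(|\hat h|^2+\epsilon)$. Thus $X^{\rm c}$ is a function of $Z$, and its law is determined by the law of $Z$.

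The variable $X_0^{\rm s}$ has singular spectral measure, so it is measurable with respect to the Pinsker $\sigma$-field (Appendix B). By Lemma 3, it is independent of $Z$, and hence of $X_0^{\rm c}$.

Suppose that $X_0^{\rm s}$ is not almost surely zero. It has mean zero, so it takes both signs. Independence and $0\le X_0\le A$ then force $\epsilon\le X_0^{\rm c}\le A$ for some $\epsilon>0$. The input $X^{\rm c}-\epsilon$ is admissible and has intensity $Z-\epsilon$. Adding independent Poisson$(\epsilon)$ counts to its output reproduces the original output, so its information rate is no smaller. Its cost is no larger. It is thus a maximizer with a different law of $Z$, a contradiction.

Hence $X=X^{\rm c}$, which proves uniqueness. Since $X$ is a function of $Z$, Lemma 3 now makes every finite-valued zero-entropy factor of $X$ independent of $X$, and therefore trivial. This is completely positive entropy.

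Finally, let $\nu$ have period $q$ and achieve capacity. Shift it by a uniform $\Theta\in\{0,\dots,q-1\}$ and take $S_k=(k+\Theta)\bmod q$. The shifted process has law $\mu^\star$ and, by Lemma 3, is independent of $\Theta$. Conditioning on $\Theta=0$ gives $\nu=\mu^\star$. ∎

## V. Proof of Theorem 2: Finite Conditional Support

### A. KKT Condition for One Symbol

Let $X\sim\mu^\star$. In this section $\hat Z_k(Y)=\mathbb E[Z_k\mid Y]\in[\lambda_0,B]$ is conditioned on the entire output process. For an input sequence $x$, let $z^t$ be the intensity sequence obtained when $x_0$ is replaced by $t$. Define

$$\psi_x(t)=\sum_{\ell=0}^Lh_\ell\,\mathbb E_{z^t}\log\frac{z_\ell^t}{\hat Z_\ell(Y)}-\beta,\qquad\Psi_x(t)=\int_{x_0}^t\psi_x(s)\,ds .$$

The function $\psi_x$ does not depend on $x_0$.

**Lemma 4.** *Almost surely, $\Psi_X(t)\le0$ for all $t\in[0,A]$.*

*Proof.* By continuity, it suffices to treat a fixed $t$. Let $E=\{x:\Psi_x(t)>0\}$ and $a=\mathbb E[\Psi_X(t)\mathbf 1_E]$. We show that $a=0$.

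Fix $m$, $d>L$ and $\epsilon\in(0,1)$. At each $k\in\{d,2d,\dots,md\}$ with $\mathsf T^kX\in E$, replace $X_k$ by $t$ with probability $\epsilon$, using independent coins. Call the new intensities $Z'$. By (1), Lemma 2 and $\kappa_n\le L$,

$$J_\beta({Z'}_{-n}^{\,n})-J_\beta(Z_{-n}^n)\le(\Lambda+\beta)AL.\tag{8}$$

We evaluate the left side by (4), for large $n$. The affected output windows are disjoint. Conditioning on $X$ and bounding divergence by $\chi^2$-divergence, (6) gives $D(Q'\|Q)\le m\epsilon^2e^{A^2/\lambda_0}$.

To compute the change in $\mathbb EF$, make the replacements one at a time and integrate (3). Including the cost, the replacement at $k$ contributes $\epsilon$ times the expression defining $a$, shifted to $k$, with two differences. The posterior means use only $Y_{-n}^n$, and $Y$ is drawn with the earlier replacements in place.

Given $X$ and the coins, every output law occurring here has a density with respect to $W_Z$ whose second moment is at most $e^{mA^2/\lambda_0}$. By Cauchy–Schwarz, we may therefore approximate the logarithms of the posterior means in $L^2$ of the original law, uniformly in $d$.

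The first difference disappears as $n\to\infty$, by martingale convergence. The second disappears as $d\to\infty$. Indeed, $\log\hat Z_\ell$ is an $L^2$ limit of functions of finitely many outputs, and such functions are unaffected by distant replacements.

Thus (8) gives $m(\epsilon a-\epsilon^2e^{A^2/\lambda_0})\le(\Lambda+\beta)AL$ for all $m$ and $\epsilon$. Hence $a=0$. ∎

### B. Completion of the Proof of Theorem 2

Average first over the outputs outside $\{0,\dots,L\}$. This writes $\psi_x$ in the form

$$t\longmapsto\sum_{\ell=0}^Lh_\ell\log(w_\ell+h_\ell t)-\sum_{y\in\mathbb N_0^{L+1}}W_{w+th}(y)\,g(y)-\beta,$$

with $w\in[\lambda_0,B]^{L+1}$ and $g(y)\in[\log\lambda_0,\log B]$.

Each function of this form is holomorphic on $\operatorname{Re}t>-\lambda_0$. It tends to $+\infty$ along the positive real axis, so it is not identically zero. The parameters $(w,g)$ range over a compact product space, and by dominated convergence the functions depend continuously on them, locally uniformly in $t$. By Hurwitz's theorem, their numbers of zeros in $[0,A]$ have a common bound $N_0$.

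By Lemma 4, $X_0$ is an endpoint or a zero of $\psi_X$. This proves the first assertion with $N=N_0+2$.

For the second, a random variable in $[\lambda_0,B]$ with mean $m$ has variance at most $(B-m)(m-\lambda_0)\le m^2A^2/(4\lambda_0B)$. The second formula in (3) extends to the entire output by martingale convergence. With Cauchy–Schwarz it gives, almost surely,

$$\log\hat Z_\ell(Y+\mathbf e_j)-\log\hat Z_\ell(Y)\le\frac{A^2}{4\lambda_0B}.$$

Therefore $\psi_X'(t)\ge B^{-1}\big(\sum_\ell h_\ell^2-A^2/(4\lambda_0)\big)$ on $[0,A]$. Under the stated condition, $\Psi_X$ is strictly convex. Its maximum is attained at $X_0$ by Lemma 4, so $X_0\in\{0,A\}$. ∎

## VI. Proof of Theorem 3: Failure at Inverse-Square Decay

We rescale the input to $[0,1]$ and use the channel

$$Z_k=1+X_k+(u*X)_k+(v*X)_k .$$

Both echoes are supported on odd lags:

$$u_\ell=\frac{2\Gamma}R\quad(\ell\text{ odd},\ |\ell|<2R),\qquad v_\ell=\frac b{(\ell+n)^2}\quad(\ell\text{ odd},\ \ell>0).$$

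Here $R$ is even and $n=KR$. We choose $\Gamma$, the integer $K\ge4$ and $b\ge1$ below, and take $R$ large last. Note that $\|u\|_1=4\Gamma$ and $\|v\|_1\le b/n$.

Delaying the output by $2R-1$ slots and setting $A=1+\|u\|_1+\|v\|_1$ gives a channel of Section II with $h_\ell=O(\ell^{-2})$. For large $R$, all intensity vectors used below have coordinates in $[1,4\Gamma+3]$.

The echoes favor transmission on one parity, because they then fall on unused slots. We show that the far echo $v$ maintains the choice of parity over arbitrarily long times.

### A. One-Slot Estimates

Removing background light need not increase the information of a given input, since that input may already be decodable. Part (c) below obtains a gain for every input by also making rare changes to it.

**Lemma 5.** *Let $Z\in[1,B]^V$, $0\le t\le1$, and $\varepsilon_j=\|\log(Z_j/\hat Z_j(Y))\|_{L^2}$. Then $\varepsilon_j^2\le\operatorname{Var}Z_j$, and the following hold.*

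*(a) $J(Z+t\mathbf e_k)\le J(Z)-t\varepsilon_k^2/(2B)+t^2/2$.*

*(b) $J(Z+t\mathbf e_k)\ge J(Z)-2t\varepsilon_k$.*

*(c) Let $g\ge0$ be a vector with $g_k=1$ and $\|g\|_2^2\le2$. Let $\xi\in\{\pm\frac12\}$ be random with $Z+\xi g\in[1,B]^V$. Let $\omega$ be Bernoulli with mean $t/(8B^2)$, independent of $(Z,\xi)$. Then*

$$J(Z+\omega\xi g)-J(Z+t\mathbf e_k)\ge t\Big(\frac1{128B^3}-\sum_{j\ne k}g_j\varepsilon_j-t\Big).$$

*Proof.* The variance bound holds because the logarithm is 1-Lipschitz on $[1,\infty)$.

Put $\zeta=\log(Z_k/\hat Z_k)$. Then $\mathbb Ee^\zeta=1$ and $\zeta\ge-\log B$, so

$$-\mathbb E\,\partial_kF(Z)=\mathbb E[e^\zeta-1-\zeta]\ge\varepsilon_k^2/(2B).$$

By (3), $\hat Z_k(y+\mathbf e_k)\ge\hat Z_k(y)$, and so $\partial_k^2F\le1$. Taylor's formula and (4) give (a).

Next let $w$ be random, with $\|w\|_2\le1$ and $Z+w\ge1$. Integrate (3) along the segment from $Z$ to $Z+w$, splitting the logarithm into $\log(1+sw_j/Z_j)+\log(Z_j/\hat Z_j)$. The first part integrates to a Poisson divergence. For the second, use Cauchy–Schwarz and (6). The result is

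$$\mathbb EF(Z+w)-J(Z)\ge\mathbb E\,D(W_{Z+w}\|W_Z)-2\sum_j\|w_j\|_{L^\infty}\,\varepsilon_j.\tag{9}$$

Since $D(Q'\|Q)\le\mathbb E\,D(W_{Z+w}\|W_Z)$, (4) and (9) give (b).

For $w=\xi g$, the divergence in (9) is at least $1/(8B)$. Put $r=1/(8B^2)$. By convexity and (6), the output law of $Z+\omega\xi g$ has divergence at most $(rt)^2(e^{1/2}-1)\le t^2/2$ from $Q$. Hence

$$J(Z+\omega\xi g)\ge J(Z)+rt\Big(\frac1{8B}-\sum_jg_j\varepsilon_j\Big)-\frac{t^2}2 .$$

Subtract (a) and use $\varepsilon_k^2/(2B)-r\varepsilon_k\ge-Br^2/2$ to obtain (c). ∎

### B. Information in One Cell

Let $c(p,\lambda)$ be the largest value of $J(1+\lambda+X)$ over scalar $X\in[0,1]$ with mean $p$, and let $c^*=\max_pc(p,0)>0$. The optimal output law of a memoryless channel is unique, so the maximizing mean $p^*>0$ is unique. By compactness, $c^*-c(p,0)$ is bounded away from zero outside each neighborhood of $p^*$. Also, $c(p,\lambda)$ is nonincreasing in $\lambda$.

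There is $a>0$ such that, for $\lambda\ge0$,

$$c(p,\lambda)\le\frac p{1+\lambda},\qquad c(p,\lambda)\le c^*-a\min(\lambda,1).\tag{10}$$

The first bound uses $W_{1+\lambda}$ as a reference output law. For the second, let $Z=1+X$. Restricting to the event $Y=0$ gives $\varepsilon^2\ge\frac14e^{-2}\operatorname{Var}X\ge\frac14e^{-2}J(Z)$. Lemma 5(a), with $B=2$, then gives $J(Z+t)\le(1-t/120)c^*+t^2/2$. This proves the bound for small $\lambda$, and monotonicity extends it.

Partition $\mathbb Z$ into *cells* of $R$ consecutive slots. For a *phase* $i\in\{0,1\}$, put $\bar x_k^i=p^*\mathbf 1\{k\equiv i\bmod2\}$. The deviation of $x$ from phase $i$ in a cell is

$$\operatorname{dev}_i(x)=\frac1R\max_{I,\,j}\Big|\sum_{k\in I,\ k\equiv j\,(\mathrm{mod}\,2)}(x_k-\bar x_k^i)\Big|,$$

where $I$ ranges over subintervals of the cell and $j\in\{0,1\}$.

**Lemma 6.** *For a sufficiently large fixed $\Gamma$, there is a positive function $\vartheta$ on $(0,\infty)$, independent of $R$, with the following property. For $p\in[0,1]^{\mathbb Z}$ and any cell, put $S=\frac2R\sum_{k\in\rm cell}c(p_k,(u*p)_k)$.*

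*(a) Always $S\le c^*$. If $\min_i\operatorname{dev}_i(p)\ge\rho>0$, then $S\le c^*-\vartheta(\rho)$.*

*(b) If the cell and an adjacent cell have deviations at most $p^*/4$ from opposite phases, then $S\le c^*/2$.*

*Proof.* Let $m_0$ and $m_1$ be the averages of $p$ over the two parities in the cell. By symmetry, assume $m_1\le m_0$. Every slot in the cell has $(u*p)_k\ge\Gamma m_1$.

By the first bound in (10), the odd slots contribute at most $\Gamma^{-1}\min(\Gamma m_1,1)$ to $S$. On even slots, average the second bound in (10) with $c(p,\lambda)\le c(p,0)$. For $\Gamma\ge4/a$, this gives

$$S\le c^*-\frac1R\sum_{k\in{\rm cell},\ k\text{ even}}\big(c^*-c(p_k,0)\big)-\frac a4\min(\Gamma m_1,1).$$

If $S$ is close to $c^*$, then $m_1$ and the average of $|p_k-p^*|$ over even slots are both small. This proves (a).

In case (b), every slot of the cell has $(u*p)_k\ge\Gamma p^*/2$. So $S\le2/(1+\Gamma p^*/2)\le c^*/2$ for large $\Gamma$. ∎

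Fix this $\Gamma$, and from now on put $B=4\Gamma+3$.

### C. Blocks and Contours

Group the cells into *blocks* of $K$ cells, so that each block has $n$ slots. Take $0<\eta'<\eta\le p^*/8$. A block is *good with phase $i$* if all its cells have $\operatorname{dev}_i\le\eta$ and some four consecutive cells in it have $\operatorname{dev}_i\le\eta'$. Its *cut point* is the middle of the first such group of four. All other blocks are *bad*.

Encode block $j$ by two spins $(\sigma_{2j},\sigma_{2j+1})$. These are $(+,+)$ for phase 0, $(-,-)$ for phase 1, and $(+,-)$ for a bad block. A *flip* is a half-integer at which $\sigma$ changes sign.

A *contour* $\gamma$ is a nonempty finite set of half-integers of even cardinality. Let $\sigma^\gamma$ be the spin sequence that has flips exactly at $\gamma$ and equals $+$ far away. Let $[\gamma]$ be the set of integers between the extreme points of $\gamma$. Put

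$$d_a=\sum_{a':\ \sigma^\gamma_{a'}\ne\sigma^\gamma_a}|a-a'|^{-2},\qquad\mathcal H(\gamma)=\sum_{a\in\mathbb Z}d_a .$$

We say that $\sigma$ *fits* $\gamma$ if every site in $\mathcal E=\{a:\sigma_a\ne\sigma_a^\gamma\}$ is at distance more than 8 from $\gamma$, and $\sum_{a\in\mathcal E}d_a\le\eta\,\mathcal H(\gamma)$.

**Lemma 7.** *For each $\eta>0$, there is a translation-invariant family $\mathcal C$ of contours such that:*

*(a) if $\sigma$ has finitely many minus spins and $\sigma_a=-$, then $\sigma$ fits some $\gamma\in\mathcal C$ with $a\in[\gamma]$;*

*(b) $\sum_{\gamma\in\mathcal C:\ 0\in[\gamma]}e^{-t\mathcal H(\gamma)}\to0$ as $t\to\infty$.*

This is a form of the Fröhlich–Spencer construction [13], [14]. Appendix A gives a proof.

### D. Peierls Estimate for the Optimal Input

Let $V$ be a finite interval of whole blocks. Call an input *admissible* if it equals $\bar x^0$ outside $V$. For the two outside blocks adjacent to $V$, redefine the cut point to be the edge shared with $V$.

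Let $P_V$ maximize $J(Z_V)$ over admissible input laws, with value $C_V$ and output law $Q$. The usual optimality condition says that $F(Z_V)=C_V$ almost surely. For an event $E$ of positive probability, let $J_E$ and $Q_E$ be the information and output law under $P_V(\cdot\mid E)$. By (4), $C_V=J_E+D(Q_E\|Q)$. Since $Q_E\le Q/P_V(E)$, we get

$$P_V(E)\le\exp(J_E-C_V).\tag{11}$$

**Lemma 8.** *There are $c_1>0$ and a choice of $\eta,\eta',K$ such that, for each $b\ge1$ and all sufficiently large even $R$,*

$$P_V(\sigma\text{ fits }\gamma)\le e^{-c_1b\,\mathcal H(\gamma)}\qquad\text{for all }V\text{ and }\gamma .$$

*Proof.* Write $\mathcal H=\mathcal H(\gamma)$. Constants in $O(\cdot)$ depend only on $\Gamma$. Terms $o(1)$ vanish as $R\to\infty$ with the other parameters fixed, uniformly in $V$ and $\gamma$.

*Step 1: gaps and classes.* Consider good blocks $j<j'$ with no good block between them. If $j'>j+1$ or their phases differ, call the interval between their cut points a *gap* of size $j'-j$. A gap lies in $V$ and has at least $2R$ slots.

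Every flip belongs to a gap, and consecutive flips within a gap are at distance at most 2. Suppose that $\sigma$ fits $\gamma$. Then a gap containing one flip of $\gamma$ has all its flips in $\gamma$, and its two end blocks have the spins prescribed by $\sigma^\gamma$.

Let $G$ be the union of these gaps and $q$ the sum of their sizes. The blocks involved are determined by $\gamma$. There are at most $2q$ of them, and $|\gamma|\le2q$.

Fix $\delta\le\eta'/2$. Split the event $\{\sigma\text{ fits }\gamma\}$ into classes by recording the cut points and a coarse description of each cell in these blocks. Specifically, record both parity partial sums at a grid of points of spacing at most $\delta R/8$, each to precision $\delta R/8$. Two inputs in one class then have parity sums within $\delta R$ of each other on every subinterval of these cells. The number of classes is at most $e^{K'q}$, with $K'$ independent of $R$.

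From now on, $X$ has the law $P_V$ conditioned on one class of positive probability. In particular, $G$ is deterministic.

*Step 2: the gaps carry too little information.* Let $p=\mathbb EX$. For $k\in G$, we have $|(u*X)_k-(u*p)_k|=O(\delta)$ and $(v*X)_k\le b/n$. By subadditivity and (5),

$$J(Z_G)\le\sum_{k\in G}c(p_k,(u*p)_k)+\big(O(K\delta)+o(1)\big)Rq .$$

Put $\theta=\min(\vartheta(\eta/2),c^*/2)$, and require $\lfloor K/4\rfloor\vartheta(\eta'/2)\ge\theta$. Fix one input in the class. Each of its bad blocks has at least one of the following:

- a cell with deviation above $\eta$ from both phases;
- two adjacent cells within $\eta$ of opposite phases;
- at least $\lfloor K/4\rfloor$ cells with deviation above $\eta'$ from both phases.

A gap of size one contains a cell whose neighbor has the opposite phase. The deviations of $p$ differ from those of the fixed input by at most $\delta$. By Lemma 6, each bad block in $G$, and each gap of size one, therefore loses at least $\theta R/2$. There are at least $q/2$ such disjoint losses. Hence

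$$J(Z_G)\le\tfrac12c^*|G|-\big(\tfrac14\theta-O(K\delta)-o(1)\big)Rq.\tag{12}$$

*Step 3: the far echo across the contour.* The sequence $\sigma^\gamma$ is constant on each block not contained in $G$. For $k\notin G$, put $s_k=0$ or $1$ according as this sign is $+$ or $-$. Then $s_k$ is constant on each component of $\mathbb Z\setminus G$.

Put $k'=k+s_k$, and call $k$ *active* if $k'$ is even and *idle* otherwise. For $k\in\Omega=V\setminus G$, define

$$U_k=1+X_k+(u*X)_k+\sum_{j\notin G:\ s_j=s_k}v_{k-j}X_j,$$

$$\alpha_k=\sum_{j\notin G:\ s_j\ne s_k}v_{k-j}X_j,\qquad\alpha'_k=\sum_{j\notin G:\ s_j\ne s_k}v_{k'-j'}X_j .$$

Define deterministic vectors $\bar\alpha$ and $\bar\alpha'$ by replacing $X_j$ with $p^*\mathbf 1\{j\text{ active}\}$. Since $v$ is supported on odd lags, $\bar\alpha$ is supported on active slots and $\bar\alpha'$ on idle slots. Both have entries at most $b/n$.

Between distinct blocks $i$ and $i'$, the coefficients in these sums are at most $b/(n|i-i'|)^2$. Hence

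$$\bar\alpha_k,\ \bar\alpha'_k\le4b\,d_{2i}/n\qquad(k\text{ in block }i).\tag{13}$$

For a target in block $i$ and a source in block $i'<i$, the coefficient $v_{k-j}$ at an odd lag is at least $b/(3n|i-i'|)^2$. Thus a minus block $i$ and a plus block $i'<i$, both disjoint from $G$, contribute at least $p^*b/(36|i-i'|^2)$ to $\|\bar\alpha\|_1$.

At each lag, $\sigma^\gamma$ has equally many $(+,-)$ and $(-,+)$ pairs. So the pairs with the minus site on the right have total weight $\mathcal H/4$. Those involving a block that meets $G$ have weight $O(q)$. Each remaining pair of blocks accounts for at most $4|i-i'|^{-2}$. Therefore

$$\|\bar\alpha\|_1\ge p^*b\,\mathcal H/576-O(bq).\tag{14}$$

Consider the blocks not contained in $G$. Call block $i$ *regular* if it and both its neighbors are good with the phase that $\sigma^\gamma$ assigns to $i$. If $i$ is irregular, either a flip of $\gamma$ lies among the six sites of these blocks, or $\sigma^\gamma$ is constant there and one of the sites lies in $\mathcal E$. The first case occurs for $O(q)$ blocks, and always $d_a\le4$. In the second case, the six weights $d_a$ are comparable. Since $\sigma$ fits $\gamma$,

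$$\sum_{i\text{ irregular}}d_{2i}=O(\eta\mathcal H+q).\tag{15}$$

A regular block is disjoint from $G$. In each of its cells, the far-echo coefficients for a fixed target are monotone along the relevant parity. By summation by parts, replacing its symbols by their nominal values changes the echo at one target in block $i'$ by at most $\eta n\cdot b/(n|i-i'|)^2$. For an irregular block, the same bound holds without the factor $\eta$. Thus, for every input in the class,

$$\|\alpha-\bar\alpha\|_1+\|\alpha'-\bar\alpha'\|_1=O\big(b(\eta\mathcal H+q)\big).\tag{16}$$

The far echo emitted from $G$ has total mass at most $\|v\|_1|G|=O(bq)$. Since $bq=o(1)Rq$, subadditivity, (5), (12) and (16) give

$$J(Z_V)\le J(U+\bar\alpha)+\tfrac12c^*|G|-\big(\tfrac14\theta-O(K\delta)-o(1)\big)Rq+O(\eta b\mathcal H).\tag{17}$$

*Step 4: moving the far echo to idle slots gains information.* Visit the active slots $k\in\Omega$ in turn. At slot $k$, remove the term $\bar\alpha_k\mathbf e_k$. Then, with probability $\bar\alpha_k/(8B^2)$, change $X_k$ by $\xi_k=\pm\frac12$, choosing the sign so that it stays in $[0,1]$.

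Let $\tilde X$ be the resulting input. On $\Omega$, put

$$\tilde U=U+(\tilde X-X)+u*(\tilde X-X).$$

Each visit is an instance of Lemma 5(c), where $g$ is the restriction of $\mathbf e_k+u_{\cdot-k}$ to $\Omega$. Indeed, $\|g\|_2^2\le1+8\Gamma^2/R\le2$. The other slots in the support of $g$ lie in the same component as $k$, so they are idle. After all visits, add $\bar\alpha'$ one coordinate at a time, using Lemma 5(b).

At every stage, an idle slot $j$ satisfies

$$\varepsilon_j\le\|U_j-\bar U\|_{L^2}+o(1),\qquad\bar U=1+4\Gamma p^*,$$

because the random changes contribute at most $4\Gamma\sqrt{b/n}$ in $L^2$. The total coefficient of these errors at $j$ is $w_j=(u*\bar\alpha)_j+2\bar\alpha'_j$. By (13), and comparability of the weights in adjacent blocks of equal sign, $w_j=O(b\,d_{2i}/n)$ in block $i$.

In a regular block, the sum of $|U_j-\bar U|$ over idle slots is at most $(O(\eta)+o(1))n$. In any block it is $O(n)$. By (15) and Cauchy–Schwarz,

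$$\sum_{j\text{ idle}}w_j\|U_j-\bar U\|_{L^2}\le O(b)\sqrt{\mathcal H\big((\eta+o(1))\mathcal H+q\big)}\le\big(O(\sqrt\eta)+o(1)\big)b\mathcal H+o(1)Rq .$$

Put $2c_1=p^*/(576\cdot128B^3)$. Summing the estimates of Lemma 5, and using (13) and (14), we obtain

$$J(\tilde U+\bar\alpha')-J(U+\bar\alpha)\ge\big(2c_1-O(\sqrt\eta)-o(1)\big)b\mathcal H-o(1)Rq.\tag{18}$$

*Step 5: an admissible input realizes this gain.* Define $X'_{k'}=\tilde X_k$ for $k\notin G$. This shifts each minus component one slot to the right, into the adjacent gap. The unassigned slots form a set $G'\subset V$ with $|G|/2+O(q)$ even slots.

Fill the even slots of $G'$ with fresh independent symbols from the scalar law attaining $c^*$, and fill its odd slots with zeros. The input $X'$ is admissible.

Compare its intensity vector $Z'_V$ with the vector $Z''$ defined by

$$Z''_{k'}=\tilde U_k+\bar\alpha'_k\quad(k\in\Omega),\qquad Z''_j=\begin{cases}1+X'_j,&j\in G'\text{ even},\\ \bar U,&j\in G'\text{ odd}.\end{cases}$$

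By independence, $J(Z'')=J(\tilde U+\bar\alpha')+\frac12c^*|G|+O(q)$. The contributions to $\mathbb E\|Z'_V-Z''\|_1$ are as follows.

- The near echo within each component is preserved by the shift. Across a cut point inside $V$, it involves only the four cells of deviation at most $\eta'$, or the fresh symbols replacing them. Their nominal patterns agree after the shift. At an edge of $V$, the outside symbols are exactly nominal and their outputs are not observed. These errors total $(O(\eta')+o(1))Rq$.
- The near echo of the fresh symbols fluctuates by $O(R^{-1/2})$ at each of $O(nq)$ slots. This totals $o(1)Rq$.
- The far echo into or out of $G'$, and the near echo of $\tilde X-X$ into $G'$, total $O(bq)$.
- The far echo of $\tilde X-X$ totals at most $\|v\|_1\|\bar\alpha\|_1=o(1)b\mathcal H$.
- The remaining error is $\|\alpha'-\bar\alpha'\|_1$, which is bounded in (16).

By (5),

$$C_V\ge J(\tilde U+\bar\alpha')+\tfrac12c^*|G|-\big(O(\eta')+o(1)\big)Rq-\big(O(\eta)+o(1)\big)b\mathcal H.\tag{19}$$

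*Step 6: choice of parameters.* Combining (17)–(19) gives

$$C_V-J(Z_V)\ge\big(2c_1-O(\sqrt\eta)-o(1)\big)b\mathcal H+\big(\tfrac14\theta-O(\eta')-O(K\delta)-o(1)\big)Rq .$$

Choose $\eta$ small, which fixes $\theta$. Then choose $\eta'$ small compared with $\theta$, choose $K$ as required in Step 2, and choose $\delta$ small compared with $\theta/K$. None of these choices depends on $b$.

For large $R$, the right side is at least $c_1b\mathcal H+\theta Rq/8$. By (11), each class has probability at most $e^{-c_1b\mathcal H-\theta Rq/8}$. Summing over at most $e^{K'q}$ classes proves the lemma. ∎

### E. Completion of the Proof of Theorem 3

Block $j$ is good with phase 0 unless $\sigma_{2j+1}=-$. By Lemmas 7 and 8, we can fix $b$ and then $R$ so that, for every $V$, each block is good with phase 0 with $P_V$-probability at least $1-\eta$. In every block, therefore,

$$\mathbb E\Big[\frac2n\sum_{k\in\rm block}(-1)^kX_k\Big]\ge(1-\eta)(p^*-4\eta)-\eta\ge p^*/4 .$$

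Changing the inputs outside $V$ changes $Z_V$ by $O(\log|V|)$ in $\ell^1$, where the constant now depends on the fixed channel. By (1) and (5), $C_V\ge|V|C-O(\log|V|)$.

Concatenate independent samples of $P_V$ on $V$ and apply a uniformly random even shift. This gives a law $\nu_V$ of period two with $\mathbb E(X_0-X_1)\ge p^*/4$. As in Lemma 2, the rate of $\frac12(\nu_V+\mathsf T\nu_V)$ tends to $C$ as $|V|\to\infty$.

Let $\nu$ be a weak limit point. It has period two and $\mathbb E_\nu(X_0-X_1)\ge p^*/4$. By upper semicontinuity, $\mu=\frac12(\nu+\mathsf T\nu)$ achieves capacity.

If $\mu$ were mixing, $m^{-1}\sum_{k=1}^m(-1)^kX_k$ would tend to zero in $L^2(\mu)$, and hence in $L^2(\nu)$. But its mean under $\nu$ tends to $a_0=\frac12\mathbb E_\nu(X_0-X_1)>0$. This proves (a).

For (b), use the taps $h'_{3\ell}=h_\ell$, with all other taps zero. This channel consists of three interleaved copies of the previous one. By subadditivity, no stationary input has rate above $C$.

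Feed the three copies with independent inputs having laws $(\nu,\nu,\nu)$, or alternatively $(\nu,\mathsf T\nu,\nu)$. In each case, apply a uniformly random shift modulo 6. Both resulting laws are stationary and have rate $C$.

To distinguish them, put

$$S_j=\lim_m\frac1m\sum_{i=1}^m(-1)^iX_{3i+j}.$$

These limits exist by the ergodic theorem, and $S_{j+3}=-S_j$. Hence $S_0S_1+S_1S_2+S_2S_3$ is shift-invariant. Its mean is $a_0^2$ under the first law and $-3a_0^2$ under the second. The two laws are therefore distinct. ∎

## VII. Conclusion

With positive dark current and a peak constraint, every finite-memory Poisson channel has a single stationary capacity-achieving input. This input is mixing, and each symbol has finite support given the others. Uniqueness and mixing persist for taps of order $o(\ell^{-2})$, and both can fail at order $\ell^{-2}$. The counterexamples use echoes supported on one parity. Our results do not decide whether uniqueness can fail for a monotone tail, such as the $\ell^{-3/2}$ tail of free diffusion.

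## Appendix A. Proof of Lemma 7

Fix $M\ge\max(16,60/\eta)$. Call a nonempty even subset $\gamma'$ of a set of flips *detachable* if its distance from the other flips exceeds $M(\operatorname{diam}\gamma')^{3/2}$. The whole set counts as detachable. Let $\mathcal C$ consist of the contours with no proper detachable subset.

**Proof of (a).** Repeatedly remove an inclusion-minimal detachable subset from the flips of $\sigma$. A detachable subset of a detachable subset is itself detachable, so this produces $\gamma_1,\dots,\gamma_m\in\mathcal C$. They satisfy

$$\operatorname{dist}(\gamma_i,\gamma_j)>M(\operatorname{diam}\gamma_i)^{3/2}\qquad(i<j).$$

Since $\sigma=\prod_i\sigma^{\gamma_i}$, some $[\gamma_i]$ contains the given minus site. Let $\gamma=\gamma_j$ be the last such contour. Then $\mathcal E\subset\bigcup_{i\ne j}[\gamma_i]$.

For $i>j$, the interval $[\gamma_i]$ misses that site, so it lies at distance more than $M\operatorname{diam}\gamma$ from $\gamma$. The total weight $d_a$ of all sites that far away is at most $4/M$.

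Next consider the indices $i<j$ with $2^r\le\operatorname{diam}\gamma_i<2^{r+1}$, and put $\rho=M2^{3r/2}$. The intervals $[\gamma_i]$ are at distance more than $\rho$ from one another and from $\gamma$. Their $\rho/2$-neighborhoods are disjoint, and each contains at least $\rho/2$ sites.

If $a\in[\gamma_i]$ and $a''$ lies in its neighborhood, then $d_a\le4d_{a''}$. These intervals therefore have total weight at most $16M^{-1}2^{-r/2}\mathcal H(\gamma)$.

Summing over $r\ge0$ and using $\mathcal H(\gamma)\ge1$ gives $\sum_{\mathcal E}d_a\le60\mathcal H(\gamma)/M$. All sites of $\mathcal E$ are at distance more than $M$ from $\gamma$. Hence $\sigma$ fits $\gamma$.

**Proof of (b).** Let $\gamma\in\mathcal C$, with spacings $l_1,\dots,l_{|\gamma|-1}$ between consecutive flips, and put $s_*=\log\operatorname{diam}\gamma$. For $s\ge0$, split $\gamma$ greedily into the least possible number $N(s)$ of consecutive groups of diameter at most $e^s$.

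For $s<s_*$, call a group *isolated* if it is farther than $Me^{3s/2}$ from the other groups. Let $N_0(s)$ count the isolated groups. Each has odd cardinality, because $\gamma\in\mathcal C$.

The other groups can be merged in twos and threes into sets of diameter at most $3Me^{3s/2}$. With $s_0=\log(3M)$, this gives

$$N(3s/2+s_0)\le N_0(s)+N(s)/2 .$$

Integrating, and using $N(s)\le|\gamma|$ for $s\le s_0$, we obtain

$$\sum_i\log l_i\le\int_0^{s_*}N(s)\,ds\le4s_0|\gamma|+6\int_0^{s_*}N_0(s)\,ds .$$

On each side of an isolated group, take the sites at distance between $e^s$ and $2e^s$ from it. Each side has at least $e^s/2$ such sites, and the two sides have opposite signs. The resulting pairs have lengths in $[2e^s,5e^s]$ and total inverse-square weight at least $1/100$.

Different groups give different pairs, and each pair is counted over a range of $s$ of length less than one. Hence $\int N_0\le100\,\mathcal H(\gamma)$. Nearest-neighbor pairs give $|\gamma|\le\mathcal H(\gamma)$. So, for a constant $K_M$,

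$$|\gamma|+\sum_i\log l_i\le K_M\mathcal H(\gamma).$$

Given the spacings, at most $\sum_il_i\le|\gamma|\prod_il_i$ translates satisfy $0\in[\gamma]$. With $t'=t/K_M$, the sum in (b) is at most

$$\sum_{m\ge2}m\,e^{-t'm}\Big(\sum_{l\ge1}l^{1-t'}\Big)^{m-1},$$

which tends to zero as $t\to\infty$. ∎

## Appendix B. Auxiliary Ergodic and Analytic Facts

The Pinsker $\sigma$-field of a stationary process is generated by the finite partitions with zero entropy rate, and every finite partition measurable with respect to it has zero entropy rate. The process has *completely positive entropy* if this $\sigma$-field is trivial.

We use two results of the Rokhlin–Sinai theory [17], for an invertible ergodic system on a standard probability space. First, completely positive entropy implies mixing. Second, every square-integrable function orthogonal to all Pinsker-measurable functions has absolutely continuous spectral measure. Consequently, a function with singular spectral measure is Pinsker-measurable.

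We also use the fact that the boundary values of a nonzero bounded holomorphic function on the unit disk vanish only on a set of Lebesgue measure zero [18, Ch. 17].
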